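# Adaptive Privacy With Reused Randomness: A Near-Tight Certification Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual mechanism is usually analyzed on fixed input streams, then deployed on streams that react to its outputs. Chan, Shi, Zhao and Zhou show that the fixed-stream analysis remains valid if the mechanism never reuses randomness and its per-round privacy cost does not depend on context. We remove both hypotheses and determine the price.

Consider any mechanism that combines unlimited fresh noise with a reused secret key taking $K$ values. We prove that non-adaptive $(\varepsilon,\delta)$-DP implies adaptive $(\varepsilon+\eta,\ \beta+e^{\widetilde O(K/\eta^2)}\delta)$-DP for all $\eta,\beta\in(0,1]$. The bound does not depend on the horizon, the alphabets or the neighboring relation. Its exponent is optimal in $K$ up to logarithmic factors: a two-round mechanism with $\delta=e^{-\Omega(K)}$ can be broken with certainty. Thus remembering $s$ public bits inflates $\delta$ by a factor $2^s$, whereas remembering $s$ secret bits inflates it by $\exp(2^{(1+o(1))s})$. Long keys that are read a few bits at a time cost only $\exp(\mathrm{poly}(s))$. The proof uses a coupling that lets a fixed input stream reproduce the likelihood ratios reached by an adaptive adversary.

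## 1 Introduction

A streaming system that publishes intermediate results influences the data it receives next. Its privacy guarantee must therefore hold against an adversary who chooses each input after seeing the earlier releases [JRSS23]. Privacy proofs are much easier for two streams fixed in advance. For pure DP the two notions coincide, but for approximate DP they do not [DMRST22, BGW26]. When can a fixed-stream proof be trusted under feedback?

Chan, Shi, Zhao and Zhou [CSZZ26] answer with a *certification theorem*. If each release uses only fresh randomness, and common context does not affect the privacy cost of the differing input, then the fixed-stream guarantee lifts without loss. A two-round example shows that the second condition cannot simply be dropped. Mechanisms that reuse secret randomness, including their own buffering wrapper, are left to individual analysis.

Such reuse is common: a noisy threshold, a random offset or a hash seed is drawn once and consulted many times. The difficulty is that the transcript then follows a *mixture* of product distributions. Its privacy loss is not a sum over rounds, and the mechanism need not be private for any fixed value of the key. Composition theorems and privacy filters, which add up per-round costs, do not apply. One can guess the adversary's whole input sequence, but this multiplies $\delta$ by a factor exponential in the horizon.

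We show that the horizon is irrelevant. The price of adaptivity is governed by how much randomness the mechanism remembers, and by whether that randomness is public or secret.

**Contributions.**

- **Certification with reused randomness.** We lift non-adaptive privacy to adaptive privacy for every mechanism with a bounded secret key and bounded public memory. There is no condition on the noise distributions or on the role of context. Hamming and edit neighbors are both covered.
- **A matching separation.** The largest key length for which lifting is always valid is $(1+o(1))\log_2\ln(1/\delta)$. For example, a mechanism with a nine-bit key can be $(1,10^{-10})$-DP on fixed streams and have no privacy under feedback.
- **A replay coupling.** Any adaptive experiment can be coupled with a non-adaptive rerun of its own queries so that a prescribed list of additive statistics nearly agree. The cost depends on the total fluctuation of those statistics, not on the number of rounds.

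**Results and organization.** Section 2 defines the model. Section 3 states the certification theorem and two lower bounds. Section 4 presents the two ingredients and combines them, and Section 5 gives instantiations. The remaining proofs are in the appendix.

### 1.1 Related Work

**Adaptive Streams and Feedback.** The adaptive game is formalized in [JRSS23]. Denisov et al. [DMRST22] prove lossless lifting for pure DP and for linear Gaussian mechanisms, and show that lifting fails in general. Bun, Gaboardi and Wagaman [BGW26] separate the accuracy achievable in the two models. The theorem of [CSZZ26] is our starting point. To our knowledge, no horizon-independent lifting theorem was known for general mechanisms that reuse even one secret bit.

**Privacy Filters.** With no key, lifting is closely related to composition with adaptively chosen privacy parameters [RRUV16]. This is free for Rényi DP [FZ21], but not for exact accounting [RHL+26, TKRH26]. For symmetric queries, Regehr et al. [RHL+26] prove $(\chi(\varepsilon+1),\chi\delta)$-DP with $\chi=O_{\varepsilon,\delta}(\log T)$. In that keyless case our bound is incomparable with theirs: it is horizon-free and nearly preserves $\varepsilon$, but loses more in $\delta$. Our subject is the keyed case.

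**Guessing Arguments.** Guessing an adversary's choices is the complexity-leveraging technique of cryptography [BB04]. If a mechanism is deterministic given a $K$-valued key, a deterministic adversary can see only $K$ transcripts, so the loss is at most $K$. Our separation shows that adding fresh noise can raise this loss to $e^{\Omega(K)}$.

**Decoupling and Couplings.** Rerunning an adaptive experiment with its queries frozen gives a *decoupled tangent sequence* [HM96, dlPG99]. Classical decoupling inequalities compare norms of the two resulting sums. We need the sums themselves to be close. Our coupling uses a Gibbs update with an auxiliary reservoir. Related reservoir ideas appear in Creutz's demon algorithm [Cre83], bits-back coding [TBB19] and the Gaussian fixed-point walk [LSS22].

## 2 Setting and Preliminaries

**Streams and Transcripts.** Fix a horizon $T$ and finite input and output alphabets. In round $t$ the mechanism receives $x_t$ and releases $y_t$. We write $x_{1:t}$ and $y_{<t}$ for prefixes. Neighbors are given by any symmetric relation on streams of length $T$.

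**Non-Adaptive and Adaptive Privacy.** Two laws $P_0,P_1$ are *$(\varepsilon,\delta)$-close* if $P_b(E)\le e^\varepsilon P_{1-b}(E)+\delta$ for every event $E$ and both $b$. A mechanism is *non-adaptively $(\varepsilon,\delta)$-DP* if its transcript laws on any two fixed neighbors are $(\varepsilon,\delta)$-close.

An adaptive adversary chooses a pair $(x_t^{(0)},x_t^{(1)})$ after seeing $y_{<t}$. Its two completed streams must always be neighbors. In branch $b$ the mechanism receives $x^{(b)}_t$. The mechanism is *adaptively $(\varepsilon,\delta)$-DP* if every adversary's views in the two branches are $(\varepsilon,\delta)$-close. By conditioning on the adversary's coins, we may assume that it is deterministic.

**What the Mechanism Remembers.**

> **Checklist 1 (Memory Conditions).** An *$(m,K,N)$-mechanism* has the following form.
>
> 1. **Secret key.** It first draws $r=(r_1,\dots,r_m)\in[K]^m$ from an arbitrary joint law $\pi$. The coordinates are called *registers*.
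> 2. **Public memory.** Each output $y$ has a *tag* $c(y)$, where $c$ is a fixed map. Over all inputs and keys, at most $N$ tag sequences $(c(y_1),\dots,c(y_T))$ can occur.
> 3. **Release.** In round $t$, the inputs $x_{1:t}$ and the earlier tags determine an index $j$. The output is drawn with fresh randomness from a distribution determined by those inputs, those tags and $r_j$.

Fresh randomness and memory of inputs are unrestricted. Privacy refers to the full transcript $y_{1:T}$, which may be post-processed afterward.

The independently decomposable mechanisms of [CSZZ26] are the case $(1,1,1)$. An unrestricted $s$-bit key gives $(1,2^s,1)$. Remembering $s$ published bits gives $(1,1,2^s)$.

**A Standard Tail Bound.** The following is Markov's inequality applied to a nonnegative supermartingale.

**Fact 2.1.** *If $G_t\in[-\infty,\infty)$ is adapted and $\mathbb E[e^{G_t}\mid\mathcal F_{t-1}]\le1$ for all $t$, then $\Pr[\sum_tG_t>L]\le e^{-L}$.*

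## 3 Overview

**Theorem 3.1 (Certification With Reused Randomness).** *There is a universal constant $C$ such that the following holds. Let $\varepsilon\ge0$ and $\eta,\beta\in(0,1]$, and set*
$$L=\varepsilon+\ln\frac{200\,mK}{\eta\beta}.$$
*Every non-adaptively $(\varepsilon,\delta)$-DP $(m,K,N)$-mechanism is adaptively $(\varepsilon+\eta,\delta')$-DP, where*
$$\delta'=\beta+\delta\cdot N\cdot\exp\!\left(\frac{C\,m^4KL^3}{\eta^2}\right).$$
*The same holds if the registers can take countably many further values, provided that $\Pr[r\notin[K]^m]\le e^{-(m+1)L}$.*

*Proof idea.* The privacy loss of a transcript is determined by $2mK$ running log-likelihood ratios, one for each branch, register and register value. A non-adaptive adversary can guess the key, simulate the adaptive attack by itself, and submit the inputs from that simulation. We show that the real answers reproduce all the significant simulated ratios with a probability that does not decay with $T$. An adaptive violation therefore yields a non-adaptive one.

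Both the factor $N$ and the exponential dependence on $K$ are necessary, and they are necessary simultaneously.

**Theorem 3.2 (Matching Separation).** *Let $m,d,N\ge1$, $\varepsilon>0$ and $\tau=\tanh(\varepsilon/2)$. There is a $2m$-round $(m,4d,N)$-mechanism whose transcript laws on any two fixed streams are $(\varepsilon,\delta)$-close, with*
$$\delta=\frac4N\left(2e^{-\tau^2d/2}\right)^m,$$
*although an adaptive Hamming-neighbor adversary identifies the branch with certainty. For $m=1$, the key takes only $2d$ values.*

Taking $m=N=\varepsilon=1$ and $d=256$ gives the nine-bit example. Comparing the two theorems at $m=N=1$ gives a sharp threshold.

**Corollary 3.3 (Critical Key Length).** *Fix $\varepsilon>0$, $\eta\in(0,1]$ and $\beta\in(0,1/2)$. Consider Hamming neighbors. The largest $s$ such that every non-adaptively $(\varepsilon,\delta)$-DP $(1,2^s,1)$-mechanism, of any horizon, is adaptively $(\varepsilon+\eta,2\beta)$-DP satisfies*
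$$s=\log_2\ln(1/\delta)+O(\log\log\log(1/\delta))\qquad(\delta\to0).$$

Finally, the exponent in Theorem 3.1 cannot be improved to $K\cdot\mathrm{polylog}(K/(\eta\beta))$.

**Theorem 3.4 (Cost of Small Slack).** *Let $d$ be sufficiently large and let $R$ be an integer with $1\le R\le d/(4\log_2(d+1))$. There are $\varepsilon\in[\ln\frac43,\ln\frac32]$, $\eta=\Theta(1/(R\log d))$ and a $(1,2d+1,1)$-mechanism that is non-adaptively $(\varepsilon,2^{-Rd/2})$-DP but not adaptively $(\varepsilon+\eta,\eta/40)$-DP. Here neighbors differ in one designated input bit.*

In this range the exponent must therefore be $\Omega(K/(\eta\log K))$. Theorems 3.2 and 3.4 are proved in Appendices C and D.

## 4 Ingredients: Exchange Coupling and Likelihood Replay

Both ingredients concern an arbitrary process on a finite alphabet, with kernels $\nu_t(\cdot\mid y_{<t})$ and a tag map $c$. Define
$$\nu(y)=\prod_t\nu_t(y_t\mid y_{<t}),\qquad \nu^y(z)=\prod_t\nu_t(z_t\mid y_{<t}).$$
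Thus $\nu$ is the adaptive law, and $\nu^y$ is the *replay* in which all kernels are frozen along $y$. We suppress the argument $y_{<t}$ below. Kernels and statistics are always evaluated at the history of $y$, even when they are applied to $z_t$.

### 4.1 The Exchange Coupling

Let $X_t(u)\in\mathbb R^n$ be a statistic of the round-$t$ outcome $u$, which may depend on $y_{<t}$. Let $\rho$ be a positive probability density on $\mathbb R^n$. For a vector $w$ and a tag $\gamma$, put
$$q_t(w,\gamma)=\sum_{u:\,c(u)=\gamma}\nu_t(u)\,\rho(w-X_t(u)).$$

> **Algorithm 1 (Exchange Coupling).** Draw a reservoir $D_0\sim\rho$. For $t=1,\dots,T$, using the history $Y_{<t}$:
>
> 1. Draw $Z_t\sim\nu_t$ with fresh randomness, and set $W_t=D_{t-1}+X_t(Z_t)$.
> 2. Among the outcomes $u$ with $c(u)=c(Z_t)$, choose $Y_t=u$ with probability $\nu_t(u)\rho(W_t-X_t(u))/q_t(W_t,c(Z_t))$.
> 3. Set $D_t=W_t-X_t(Y_t)$.

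Let $\mathcal F_t$ be generated by everything drawn through round $t$. By construction, $Z_t$ has law $\nu_t$ given $\mathcal F_{t-1}$, and $Y$ and $Z$ have the same tags.

**Lemma 4.1 (Exchange Coupling).** *Algorithm 1 has the following properties.*

1. *$Y\sim\nu$ and $D_T\sim\rho$.*
2. *$\sum_tX_t(Z_t)-\sum_tX_t(Y_t)=D_T-D_0$.*
3. *Let $\iota=\sum_t\ln\big(\rho(D_{t-1})/q_t(W_t,c(Z_t))\big)$. For all $y,z$ and every real $g$,*
$$\Pr[Y=y,\ Z=z,\ \iota\le g]\le e^g\,\nu(y)\,\nu^y(z).$$

*Intuition:* each round deposits one statistic in the reservoir and withdraws another. The reservoir stays independent of the history that selects the next kernel. Hence adaptivity cannot make it drift, however long the process runs. The proof is in Appendix A.

### 4.2 Replaying Likelihood Ratios

For $i\in[n]$, let $\ell_{t,i}(u)\in[-\infty,\infty)$ be defined on the support of $\nu_t$. It may depend on $y_{<t}$, and it must satisfy
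$$\mathbb E_{u\sim\nu_t}\,e^{\ell_{t,i}(u)}\le1.\tag{1}$$
Every log-likelihood ratio against $\nu_t$ has this property. Write $S_i=\sum_t\ell_{t,i}(Y_t)$ and $S_i'=\sum_t\ell_{t,i}(Z_t)$.

**Lemma 4.2 (Likelihood Replay).** *Suppose at most $N$ tag sequences occur under $\nu$. Let $M\ge L\ge1$ and $\xi\in(0,1]$. There are an instance of Algorithm 1 and an event $\mathcal G$, of probability at least $1-12ne^{-L}$, with these properties.*

1. *On $\mathcal G$, every $i$ satisfies $\max(S_i,S_i')\le2L$, and also*
$$|S_i-S_i'|\le\xi\qquad\text{or}\qquad\max(S_i,S_i')\le-M.$$
2. *For all $y,z$, we have $\Pr[Y=y,Z=z,\mathcal G]\le Ne^{\Gamma}\nu(y)\nu^y(z)$, where*
$$\Gamma=O\!\left(n\left(\frac{ML^2}{\xi^2}+\frac{M^2L}{\xi}\right)\right).$$

*Intuition:* a hypothesis that has been tested heavily is refuted in both runs, so it no longer needs to be tracked. Until then, its log-likelihood ratio has bounded total fluctuation. The proof is in Appendix B.

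### 4.3 Putting the Ingredients Together

*Proof of Theorem 3.1.* Fix a deterministic adversary. A history $y_{<t}$ determines both input prefixes and all earlier tags. It therefore determines the register $j_t^b$ read in branch $b$, and the output law $p^b_{t,a}$ used when that register equals $a$.

Let $P_{b,r}$ be the adaptive transcript law in branch $b$ with key $r$. Let $P^y_{b,r}$ be the transcript law on the *fixed* stream $x^{(b)}(y)$ that the adversary submits along $y$. Dropping the subscript $r$ denotes averaging over $\pi$. If $z$ has the same tags as $y$, then
$$P_{b,r}(y)=\prod_tp^b_{t,\,r_{j_t^b}}(y_t),\qquad P^y_{b,r}(z)=\prod_tp^b_{t,\,r_{j_t^b}}(z_t).\tag{2}$$
Define
$$\mathcal B=\{y:P_0(y)>e^{\varepsilon+\eta}P_1(y)\},\qquad \mathcal B^y=\{z:P_0^y(z)\ge e^{\varepsilon+0.4\eta}P_1^y(z)\}.$$
By symmetry between the branches, it suffices to prove $P_0(\mathcal B)\le\delta'$. Non-adaptive privacy gives, for every $y$,
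$$P_0^y(\mathcal B^y)\le\frac{\delta}{1-e^{-0.4\eta}}\le\frac{4\delta}{\eta}.\tag{3}$$

**Step 1: fix the true key.** Call $r$ *heavy* if $r\in[K]^m$ and $\pi(r)\ge\beta/(2K^m)$. The other keys have total mass at most $\beta/2+e^{-L}$.

Fix a heavy $r$ and let $\nu=P_{0,r}$. For each of the $n=2mK$ triples $i=(b,j,a)\in\{0,1\}\times[m]\times[K]$, set
$$\ell_{t,i}(u)=\begin{cases}\ln\big(p^b_{t,a}(u)/\nu_t(u)\big)&\text{if }j_t^b=j,\\0&\text{otherwise.}\end{cases}$$
Condition (1) holds. Apply Lemma 4.2 with $M=3mL$ and $\xi=\eta/(4m)$.

**Step 2: compare the mixtures.** Put
$$A_b=\frac{P_b(Y)}{\nu(Y)},\qquad A'_b=\frac{P_b^Y(Z)}{\nu^Y(Z)}.$$
By (2), a key $r'\in[K]^m$ contributes $\pi(r')\exp\big(\sum_jS_{(b,j,r'_j)}\big)$ to $A_b$. It contributes the same expression, with $S'$ in place of $S$, to $A_b'$. On $\mathcal G$, either these two exponents differ by at most $m\xi=\eta/4$, or both are at most $-M+2mL=-mL$.

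Now consider the keys outside $[K]^m$. Their total contribution to each of $A_0,A_1,A_0',A_1'$ has expectation at most $e^{-(m+1)L}$. For $A_b$ this holds because $Y\sim\nu$. For $A'_b$ it holds because $Z_t\sim\nu_t$ given $\mathcal F_{t-1}$. By Markov's inequality, all four contributions are at most $e^{-mL}$, except with probability $4e^{-L}$.

Let $\mathcal G'$ be $\mathcal G$ with this exception removed. With $\omega=2e^{-mL}$, on $\mathcal G'$ we have
$$A_0'\ge e^{-\eta/4}(A_0-\omega),\qquad A_1'\le e^{\eta/4}A_1+\omega.$$
The true key contributes $\pi(r)$ to $A_0$. By the choice of $L$, this gives
$$\omega\le\frac{e^{-\varepsilon}\eta\beta}{100K^m}\le\frac{e^{-\varepsilon}\eta}{50}A_0.$$
If also $Y\in\mathcal B$, then $A_1<e^{-\varepsilon-\eta}A_0$, and hence
$$A_0'\ge e^{-0.3\eta}A_0,\qquad A_1'\le e^{-\varepsilon}\left(e^{-3\eta/4}+\frac{\eta}{50}\right)A_0\le e^{-\varepsilon-0.7\eta}A_0.$$
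Thus, on $\mathcal G'$, the event $Y\in\mathcal B$ implies $Z\in\mathcal B^Y$.

**Step 3: apply the non-adaptive guarantee.** If $z$ has the same tags as $y$, then $\nu^y(z)=P^y_{0,r}(z)\le P_0^y(z)/\pi(r)$. Lemma 4.2 and (3) now give
$$P_{0,r}(\mathcal B)\le(24mK+4)e^{-L}+Ne^\Gamma\,\frac{4\delta}{\eta\,\pi(r)}.$$
Multiply by $\pi(r)$, sum over the at most $K^m$ heavy keys, and add the mass of the other keys:
$$P_0(\mathcal B)\le\frac\beta2+(24mK+5)e^{-L}+\frac{4K^m}{\eta}Ne^\Gamma\delta.$$
The first two terms total at most $\beta$. Our parameters give $\Gamma=O(m^4KL^3/\eta^2)$, and this bound also absorbs $\ln(4K^m/\eta)$. ∎

## 5 Instantiation: Mechanisms That Reuse Noise

**Long Keys Read Locally.** Suppose the key has $s$ bits with any joint law, and each round reads $q$ bits at positions determined by the inputs. Use one register for each set of $q$ positions, so that $m=\binom sq$ and $K=2^q$. For constant $q$, the exponent in Theorem 3.1 is polynomial in $s$. The doubly exponential cost therefore requires releases that depend on many key bits at once.

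**Threshold-Driven Control Flow.** Suppose a mechanism compares noisy queries with a secret threshold, and changes its behavior after each of at most $k$ announced crossings. Use the announcement as the tag. Then $N\le(T+1)^k$, whatever other freshly randomized values are released.

**A Reused Gaussian Value.** A noise value of scale $\sigma$ has only about $\sigma$ likely values, whereas Gaussian-type privacy gives $\ln(1/\delta)$ of order $\sigma^2$. This gap makes certification automatic once $\sigma$ is large enough.

**Corollary 5.1.** *Let $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$, $\Delta\ge1$ and $\sigma\ge2$. Suppose a mechanism has at most $N$ tag sequences and one integer register, with $\Pr[|r|>k]\le2e^{-k^2/(2\sigma^2)}$ for all $k\ge0$. Suppose it is non-adaptively $\Delta^2/(2\sigma^2)$-zCDP. For a universal constant $C'$, it is adaptively $(2\varepsilon,2\beta)$-DP whenever*
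$$\sigma\ge C'\left(\frac{\Delta^2}{\varepsilon^4}\ln^{7/2}\frac\sigma\beta+\frac\Delta\varepsilon\sqrt{\ln N}\right).$$

*Proof.* By [BS16], $\kappa$-zCDP implies $(\kappa+2\sqrt{\kappa\ln(1/\delta)},\delta)$-DP. So the mechanism is non-adaptively $(\varepsilon,\delta)$-DP with $\ln(1/\delta)=\varepsilon^2\sigma^2/(8\Delta^2)$.

Take $\eta=\varepsilon$, and identify $[K]$ with the $K=\Theta(\sigma\sqrt{\ln(\sigma/\beta)})$ integers nearest zero. Then $L=O(\ln(\sigma/\beta))$. With a large enough constant in $K$, the remaining values have mass at most $e^{-2L}$. The condition on $\sigma$ gives $\ln(1/\delta)\ge CKL^3/\varepsilon^2+\ln(N/\beta)$, so Theorem 3.1 applies. ∎

The reused value may enter the releases nonlinearly, which the Gaussian lifting theorem of [DMRST22] does not allow.

**Scope Boundary.** The key cannot be replaced by rewritable memory of the same size. Consider a mechanism that outputs a fresh bit in each round before the last. It remembers only its latest output and whether every input so far has echoed the preceding output. In round $T$ it reveals $x_1$ if all echoes were correct, and outputs $0$ otherwise. This mechanism is non-adaptively $(0,2^{2-T})$-DP, but an adaptive adversary always learns $x_1$. So no horizon-free theorem holds for two rewritable bits.

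## 6 Conclusion

A non-adaptive privacy proof survives feedback without fresh-randomness or stable-context assumptions, provided that $\delta$ is small relative to what the mechanism remembers. For a single $K$-valued key and $N$ public histories, with the other parameters fixed, the required margin is $N\cdot e^{\widetilde\Theta(K)}$.

We have not determined the optimal powers of $m$, $L$ and $1/\eta$. Up to logarithmic factors, the dependence of the exponent on $m$ lies between $m$ and $m^4$. In the range of Theorem 3.4, its dependence on the slack lies between $1/\eta$ and $1/\eta^2$.

# Appendix

## A Analysis of the Exchange Coupling

*Proof of Lemma 4.1.* For part 1, we show by induction that $Y_{1:t}$ has its law under $\nu$ and that $D_t\sim\rho$ is independent of $Y_{1:t}$. This holds at $t=0$.

Condition on $Y_{<t}$. Then $D_{t-1}$ and $Z_t$ are independent with laws $\rho$ and $\nu_t$, so $(W_t,c(Z_t))$ has density $q_t(w,\gamma)$. Multiplying by the probability in step 2 shows that $(W_t,Y_t)$ has density $\nu_t(u)\rho(w-X_t(u))$. After the translation in step 3, $(D_t,Y_t)$ has density $\rho(d)\nu_t(u)$. This completes the induction.

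Part 2 follows by summing $D_t-D_{t-1}=X_t(Z_t)-X_t(Y_t)$.

For part 3, note that $(d_0,y,z)$ determines every $d_t$ and $w_t$. Its joint density is zero unless $y$ and $z$ have the same tags. In that case the density is
$$\rho(d_0)\prod_t\frac{\nu_t(z_t)\,\nu_t(y_t)\,\rho(d_t)}{q_t(w_t,c(z_t))}=\rho(d_T)\,\nu(y)\,\nu^y(z)\,e^{\iota}.$$
For fixed $y$ and $z$, the vector $d_T$ is a translate of $d_0$. Integrating over those $d_0$ with $\iota\le g$ proves the claim. ∎

## B Horizon-Free Likelihood Replay

*Proof of Lemma 4.2.* We omit the index $i$ while discussing a single coordinate.

**1. A Hellinger clock.** Let $h_t=1-\mathbb E_{\nu_t}e^{\ell_t/2}$. This number lies in $[0,1]$ and is determined by $Y_{<t}$. By (1),
$$\mathbb E_{\nu_t}\big(e^{\ell_t/2}-1\big)^2\le2h_t.\tag{4}$$
Put $\phi(x)=\min(x^2,1)$. Since $(e^{x/2}-1)^2\ge(1-e^{-1/2})^2\phi(x)$ for all $x\in[-\infty,\infty)$, we obtain
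$$\mathbb E_{\nu_t}\phi(\ell_t)\le13h_t.\tag{5}$$

Call round $t$ *active* if $\sum_{t'\le t}h_{t'}\le2M$. Set $B=14M$. In active rounds, let $X_t$ be $\ell_t$ clipped to $[-B,B]$. In other rounds, let $X_t=0$.

Let the coordinates of $\rho$ be independent and logistic with scale $\theta=\xi/(2L)$. Each coordinate has density proportional to $e^{-U}$, where $U(x)=2\ln\cosh(x/(2\theta))$. We use the bounds
$$|U'|\le\frac1\theta,\qquad0\le U''\le\frac1{2\theta^2},\qquad\Pr[|D|>x]\le2e^{-x/\theta}.\tag{6}$$
Run Algorithm 1 with these choices.

**2. Matching the sums.** For each $V\in\{Y,Z\}$, the variable $V_t$ has conditional law $\nu_t$. For $Y$ we use its own filtration, and for $Z$ we use $(\mathcal F_t)$. Each of the following events fails with probability at most $e^{-L}$.

- **(E1)** $\frac12\sum_t\ell_t(V_t)+\sum_th_t\le L$. This follows from Fact 2.1, because $(1-h_t)e^{h_t}\le1$.
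- **(E2)** No active round has $\ell_t(V_t)>B$. By (4) and a union bound, the failure probability is at most $4M/(e^{7M}-1)^2\le e^{-L}$.
- **(E3)** $\sum_{t\text{ active}}\max(\ell_t(V_t),-1)\le11M$. By (1) and (5), we have $\mathbb E_{\nu_t} e^{\max(\ell_t,-1)}\le1+13h_t/e\le e^{5h_t}$. Fact 2.1 then bounds the sum by $L+10M$.

By Lemma 4.1 and (6), the next event fails with probability at most $4e^{-L}$.

- **(E4)** $\big|\sum_tX_t(Y_t)-\sum_tX_t(Z_t)\big|\le\xi$.

Assume all these events hold. Event (E1) gives $S,S'\le2L$. There are now three cases.

- *Some round is inactive.* Then $\sum_th_t>2M$, and (E1) gives $S,S'\le2L-4M\le-M$.
- *All rounds are active and neither run is clipped.* Then (E4) gives $|S-S'|\le\xi$.
- *All rounds are active and some run is clipped.* By (E2), all clipping is from below. By (E3), that run's clipped sum is at most $11M+1-B\le-2M$. By (E4), the other run's clipped sum is at most $-M$. Clipping from below only increases a sum, so $S,S'\le-M$.

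This proves part 1 on these events.

**3. Bounding the cost.** Let $\bar\nu_t$ be the $\nu_t$-probability of the realized tag in round $t$. Let $\tilde Z_t$ be an auxiliary draw from $\nu_t$ conditioned on having that tag. Define
$$\Delta_{t,i}=X_{t,i}(Z_t)-X_{t,i}(\tilde Z_t),\qquad\Xi_{t,i}=U(D_{t-1,i}+\Delta_{t,i})-U(D_{t-1,i}).$$
Let $J_{t,i}$ be the expectation of $\Xi_{t,i}$ over $\tilde Z_t$ alone. Since $q_t(W_t,c(Z_t))=\bar\nu_t\,\mathbb E_{\tilde Z_t}\rho(D_{t-1}+\Delta_t)$, Jensen's inequality gives
$$\iota\le\sum_t\ln\frac1{\bar\nu_t}+\sum_i\sum_tJ_{t,i}.\tag{7}$$

Consider the first sum. For each fixed tag sequence $\gamma$, successive conditioning gives
$$\mathbb E\prod_t\frac{\mathbf 1[c(Y_t)=\gamma_t]}{\bar\nu_t}\le1.$$
Summing over the possible sequences gives $\mathbb E\prod_t\bar\nu_t^{-1}\le N$. So the first sum in (7) is at most $\ln N+L$, except with probability $e^{-L}$.

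For the second sum, fix a coordinate. Inactive rounds have $J_t=0$. In an active round, condition on $\mathcal F_{t-1}$. The pair $(Z_t,\tilde Z_t)$ is exchangeable, and both marginals equal $\nu_t$. Hence $\Delta_t$ is symmetric, and $|\Delta_t|\le2B$. Since $\phi(x-x')\le2\phi(x)+2\phi(x')$, inequality (5) gives $\mathbb E\phi(\Delta_t)\le52h_t$.

Symmetry cancels the first-order term of $\Xi_t$. By (6),
$$\mathbb E\,\Xi_t\le\mathbb E\min\left(\frac{\Delta_t^2}{4\theta^2},\frac{|\Delta_t|}\theta\right)\le\left(\frac1{4\theta^2}+\frac{2B}\theta\right)52h_t.$$
Take $\lambda=\theta/(2B)$. Then $|\lambda\Xi_t|\le|\Delta_t|/(2B)\le1$, and so $(\lambda\Xi_t)^2\le\phi(\Delta_t)$. Using Jensen's inequality and $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E[e^{\lambda J_t}\mid\mathcal F_{t-1}]\le\mathbb E[e^{\lambda\Xi_t}\mid\mathcal F_{t-1}]\le\exp\left(52h_t\left(2+\frac1{8B\theta}\right)\right).$$
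The values $h_t$ in active rounds total at most $2M$. By Fact 2.1, except with probability $e^{-L}$,
$$\sum_tJ_t\le\frac{2B}\theta(L+208M)+\frac{26M}{\theta^2}=O\left(\frac{M^2L}\xi+\frac{ML^2}{\xi^2}\right).$$

Let $\mathcal G$ be the intersection of all the events above, over all coordinates. It fails with probability at most $(11n+1)e^{-L}\le12ne^{-L}$. On $\mathcal G$, inequality (7) gives $\iota\le\ln N+\Gamma$. Part 2 now follows from part 3 of Lemma 4.1. ∎

## C Why a Few Secret Bits Suffice for an Attack

*Proof of Theorem 3.2.* Register $j$ holds $(i_j,\sigma_j,\mu_j)\in[d]\times\{\pm1\}^2$. The indices $i_j$ and signs $\sigma_j$ are independent and uniform. Independently of them, $\mu$ is uniform subject to $\prod_j\mu_j=1$. For $m=1$ this forces $\mu_1=1$.

Each input consists of a vector in $\{\pm1\}^d$ and a guess in $[N]$. The mechanism acts as follows.

- In round $2j-1$, it outputs a uniform $u_j\in\{\pm1\}^d$ subject to $u_j(i_j)=\sigma_j$.
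- In round $2j$, on input vector $v_j$, it outputs $z_j=\mu_j\sigma_jv_j(i_j)$.
- In round 1 it also outputs a uniform tag $\gamma\in[N]$. All later tags are constant. If the guess $\hat\gamma$ in the last input differs from $\gamma$, it replaces $z_m$ by a fresh uniform sign.

**Fixed streams.** Let $Q$ be the uniform law on transcripts, and put $\alpha_j=\langle u_j,v_j\rangle/d$. Given $\mu$, an unreplaced pair $(u_j,z_j)$ has density
$$\mathbb E_{i,\sigma}\big[(1+\sigma u_j(i))(1+\mu_j\sigma z_jv_j(i))\big]=1+\mu_jz_j\alpha_j$$
with respect to the uniform law. A replaced pair has density 1.

Every nonempty proper subproduct of the $\mu_j$ has mean zero. The transcript therefore has $Q$-density $1+\zeta$, where
$$\zeta=\mathbf 1[\hat\gamma=\gamma]\prod_jz_j\alpha_j\in[-1,1].$$
If $|\zeta|>\tau$, then $\hat\gamma=\gamma$ and $|\alpha_j|>\tau$ for every $j$. These events are independent under $Q$. Hoeffding's inequality gives
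$$Q(|\zeta|>\tau)\le\frac1N\left(2e^{-\tau^2d/2}\right)^m=\frac\delta4.$$

Let a second stream have density $1+\zeta'$. Since $(1+\tau)/(1-\tau)=e^\varepsilon$, the difference $(1+\zeta)-e^\varepsilon(1+\zeta')$ is positive only if $|\zeta|>\tau$ or $|\zeta'|>\tau$. It never exceeds 2. Its positive part therefore has $Q$-expectation at most $\delta$, as required.

**Adaptive streams.** The adversary submits $v_j=u_j$ for $j<m$. In the last round it submits $v_m=(-1)^bu_m$ and $\hat\gamma=\gamma$ in branch $b$. Its two streams differ only in that round, and $\prod_jz_j=(-1)^b$. ∎

## D Why Small Slack Costs More

*Proof of Theorem 3.4.* The construction ensures that a fixed stream attains the largest privacy loss only if it predicts all $R$ long outputs exactly.

**A hash with no short kernel vector.** Choose a prime $p\in[2^{d/8},2^{d/4}]$. With $k=\lfloor d/100\rfloor$, the number of integer vectors of $\ell_1$-norm at most $k$ is at most
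$$2^k\binom{d+k}{k}\le(202e)^{d/100}<p.$$
Each nonzero such vector is nonzero modulo $p$, so a uniformly random linear form vanishes on it with probability $1/p$. Hence some linear map $g:\mathbb Z^d\to\mathbb Z_p$ has no nonzero kernel vector of $\ell_1$-norm at most $d/100$.

**The mechanism.** The key is $0$ with probability $1/2$, and is otherwise uniform in $[d]\times\{\pm1\}$. The first input is the designated bit $b$. For $1\le t\le R$, input $t+1$ is a vector $v_t\in\{\pm1\}^d$. Set $a=(2R\ln(4d))^{-1/2}$.

In round $t\le R$, partition $\{\pm1\}^d$ according to the value of
$$\big(g(u),\langle u,v_1\rangle,\dots,\langle u,v_{t-1}\rangle\big).$$
Let $\mathcal C_t$ be a largest class. Then $|\mathcal C_t|\ge2^d/(p(d+1)^R)\ge2^{d/2}$. With key $r$, the mechanism outputs $z_t\in\mathcal C_t$ with law $p_{t,r}$. Here $p_{t,0}$ is uniform, and $p_{t,(i,\sigma)}(u)$ is proportional to $e^{a\sigma u(i)}$.

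Call the inputs *admissible* if $v_t\in\mathcal C_t$ for every $t$, and the weight
$$w(r)=\prod_t\frac{p_{t,0}(v_t)}{p_{t,r}(v_t)}$$
is at most $e^2$ for every key $r$. Note that $w(0)=1$.

In round $R+1$, on admissible inputs, the mechanism raises an alarm with probability $w(r)/10$. This probability is doubled when $b=0$ and $r=0$. On other inputs it raises no alarm.

**Fixed streams.** Inadmissible inputs give identical laws in the two branches. For admissible inputs, every transcript without an alarm has $P_0/P_1\in[8/9,1]$.

For a transcript with an alarm, put $\Delta=\sum_t(z_t-v_t)$ and $F=\frac1d\sum_i\cosh(a\Delta(i))\ge1$. Averaging over the key gives
$$P_b(z,\text{alarm})=\frac{2-b+F}{20}\prod_t|\mathcal C_t|^{-1}.\tag{8}$$

Suppose $z\ne v$, and let $t$ be the first index at which they differ. For $t'>t$, both $z_{t'}$ and $v_{t'}$ lie in $\mathcal C_{t'}$, so they have the same inner product with $v_t$. Hence $\langle\Delta,v_t\rangle=\langle z_t-v_t,v_t\rangle<0$, and $\Delta\ne0$.

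Also $g(\Delta)=0$, so $\|\Delta\|_2^2\ge\|\Delta\|_1>d/100$. Therefore $F\ge1+\kappa$, where $\kappa=a^2/200$. Define
$$\varepsilon=\ln\frac{3+\kappa}{2+\kappa},\qquad\eta=\frac12\left(\ln\frac32-\varepsilon\right)=\Theta\left(\frac1{R\log d}\right).$$
Every transcript other than $(v,\text{alarm})$ has likelihood ratio in $[e^{-\varepsilon},e^\varepsilon]$. By (8), that one transcript has probability at most $2^{-Rd/2}$. This proves the non-adaptive guarantee.

**Adaptive streams.** The adversary echoes $v_t=z_t$. Then $F=1$, and (8) gives $P_0(\text{alarm})=\frac32P_1(\text{alarm})$.

Let $\bar u_t$ be the mean vector of $\mathcal C_t$. Hoeffding's lemma gives
$$\ln w(i,\sigma)\le\frac{Ra^2}2+a\left|\sum_t\big(z_t(i)-\bar u_t(i)\big)\right|.$$
Under key $0$, the summands are martingale differences with conditional range at most 2. By the Azuma–Hoeffding inequality, the last term exceeds 1 with probability at most $2e^{-1/(2Ra^2)}=1/(2d)$. A union bound over $i$ shows that, under key $0$, the inputs are admissible with probability at least $1/2$.

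Thus $P_0(\text{alarm})\ge\frac12\cdot\frac12\cdot\frac15=\frac1{20}$, and
$$P_0(\text{alarm})-e^{\varepsilon+\eta}P_1(\text{alarm})=(1-e^{-\eta})\,P_0(\text{alarm})>\frac\eta{40}.\qquad∎$$
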